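# Information Loss, Dimension, and Lyapunov Exponents in Cascades of Systems with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded stationary signal is fed through a long cascade of copies of a nonlinear system. The system is assumed to be uniformly $C^{1+\alpha}$ with summable memory and to preserve the distribution of the signal. This distribution is otherwise arbitrary and may be singular. It is shown that one measure $\gamma$, dominated by the distribution of the Lyapunov exponents, governs the information in the cascade. The Kolmogorov–Sinai entropy per sample equals $\int\lambda^+d\gamma$. If the log-determinant of the Jacobian per sample is finite, the information loss rate equals $\int\lambda\,d\gamma$.

If the Lyapunov distribution has no atom at zero, the information dimension rate exists and equals the mass of $\gamma$. In this case $\gamma$ also determines the loss of a cascade whose ends are read with a number of bits that is a sufficiently large multiple of its length. These results are per-site versions, for infinite lattices, of the Ledrappier–Young formula and of the mean form of the Eckmann–Ruelle conjecture. They require no weak coupling, spectral gap, or invertibility.

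## I. Introduction

Geiger and Kubin [1] measure the information lost in a deterministic system in two ways. The absolute loss is a conditional entropy, which for an input with a density is computed from the Jacobian determinant. The relative loss is a ratio of Rényi information dimensions. They leave open how these measures extend to systems with memory, and how they relate to the Kolmogorov–Sinai entropy and the entropy production of iterated maps.

These questions meet in a long cascade. Repeated stretching, contraction, and folding usually leave a signal without a density, so the Jacobian formula no longer applies. Following Shaw [4], one can picture each digit of the signal as moving towards coarser or finer resolution at a speed given by a Lyapunov exponent. The dimension should then count the digits which carry information, the entropy should be their flow towards coarse resolution, and the information loss should be their net flow.

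For a finite-dimensional state, Ledrappier–Young theory makes this picture precise by studying the invariant manifolds which belong to finitely many separated exponents. A system with memory acts on an entire signal, and its exponents generally fill an interval. Already for a linear filter they are the values of the log-magnitude response. The gaps on which the classical construction rests are then absent.

In this work we establish the picture for uniformly smooth systems with summable memory and for every bounded stationary signal whose distribution they preserve.

### A. Related Work

Loss rates of memoryless systems were studied in [2]. The information dimension rate is due to Geiger and Koch [3].

For finite-dimensional diffeomorphisms, the formula linking entropy, exponents, and dimensions is due to Ledrappier and Young [5]. Eckmann and Ruelle [6] conjectured that the dimension exists when no exponent vanishes, and Barreira, Pesin, and Schmeling [7] proved this. Dimension bounds in the presence of zero exponents appear in [5], [8]. Non-invertible maps were treated by Qian and Xie [9] and by Shu [10], and iterated function systems by Feng and Hu [11]. In that literature the information loss is called folding entropy [12]. These works prove pointwise statements, whereas ours concern averages.

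Extensions to Banach spaces [13], [14] rely on compactness, which leaves finitely many positive exponents. For spatially extended systems, entropy and dimension densities are standard in physics [15], and Jiang [16] proved the entropy formula for SRB measures of weakly coupled hyperbolic lattices. Bowen, Hayes, and Lin [17] proved a multiplicative ergodic theorem which allows a continuous Lyapunov distribution. We are not aware of an earlier Ledrappier–Young formula, or an existence theorem for the dimension density, for general invariant measures of infinite lattices.

Two devices in our proof have familiar origins. Summing information over scales is the method of local entropy averages [18], and identity (12) below is an analog of Little's law for queues [19].

### B. Outline and Contributions

Section II states the main theorem. Section III considers observers who read each stage with its own resolution. Its key estimate says that almost no information travels at a speed which is not an atom of the Lyapunov distribution, uniformly in the length of the cascade. Section IV deduces that the flow of information between resolutions converges, and proves the theorem. Section V gives consequences and examples, and Section VI lists open issues.

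## II. Definitions and Main Result

### A. Notation

A signal is a family $x=(x_t)_{t\in\mathbb Z^\nu}$ with $x_t\in\mathbb R^N$. Time signals correspond to $\nu=1$. We write $[x]_m=\lfloor 2^mx\rfloor/2^m$, applied to every coordinate. Logarithms are to base two.

Limits over $\Lambda$ are taken along growing cubes in $\mathbb Z^\nu$. For jointly stationary $U$ and $V$, where $U$ has a finite alphabet, let
$$\bar H(U|V)=\lim_\Lambda|\Lambda|^{-1}H(U_\Lambda|V).$$
By subadditivity and martingale convergence, $V$ may be replaced by $V_\Lambda$, and $\bar H(U|[V]_m)$ decreases to $\bar H(U|V)$.

### B. Cascades and Their Information Measures

**Definition 1 (Smooth System).** Let $\mathcal X$ be a shift-invariant Borel set of signals whose samples lie in a fixed set of diameter at most one. A measurable map $g:\mathcal X\to\mathcal X$ which commutes with shifts is *smooth* if there are $\alpha\in(0,1]$, summable weights $w_s\ge0$, and measurable matrices $\mathcal J_s(x)$ with $\|\mathcal J_s(x)\|\le w_s$ such that, for all $x,x'\in\mathcal X$,
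$$\Big|g(x')_0-g(x)_0-\sum_s\mathcal J_s(x)(x'_s-x_s)\Big|\le\sum_sw_s|x'_s-x_s|^{1+\alpha}.\tag{1}$$

After rescaling, this includes all $C^{1+\alpha}$ systems with finite memory, such as Volterra systems and smooth coupled map lattices, on bounded invariant sets. We put $K=\max\{1,2\sum_sw_s\}$. Constants $C$ depend only on $N$, $\alpha$, and $K$.

Throughout, $g$ is smooth, $X$ is a stationary signal in $\mathcal X$, and $g(X)$ has the same distribution as $X$. We extend $X=X^0$ to a sequence $(X^\tau)_{\tau\in\mathbb Z}$ with $X^{\tau+1}=g(X^\tau)$ which is also stationary in the *stage* $\tau$.

**Definition 2 (Loss, Entropy, and Dimension).** The information loss rate and the Kolmogorov–Sinai entropy per sample are
$$\bar L=\lim_m\bar H([X]_m|g(X)),\qquad h=\lim_m\lim_T\tfrac1T\bar H([X^1]_m,\dots,[X^T]_m).$$
The lower and upper information dimension rates $\underline d$ and $\overline d$ are the lower and upper limits of $\bar H([X]_m)/m$. If they agree, we write $d$.

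### C. The Lyapunov Distribution

Let $A^\tau$ be the Jacobian of stage $\tau$ restricted to $\Lambda$. Its blocks are $\mathcal J_{s-t}(X^\tau_{t+\cdot})$ for $t,s\in\Lambda$, so $\|A^\tau\|\le K$. Put $A_T=A^{T-1}\cdots A^0$ and $A_0=I$.

We write $\operatorname{tr}(\cdot)=\lim_\Lambda|\Lambda|^{-1}\mathrm E\operatorname{Tr}(\cdot)$. By stationarity and summability of $w$, this limit exists for polynomials in the $A^\tau$ and their transposes. By uniform approximation it also exists for the expressions below which involve continuous functions of symmetric matrices.

In particular, the singular values of $A_T$ have a limiting distribution of mass $N$. Let $\rho_T$ be its image under $\frac1T\log$, a measure on $[-\infty,\log K]$. The log-determinant of the Jacobian per sample is $\bar J=\int\lambda\,d\rho_1$.

**Proposition 1 (Lyapunov Distribution).** *The measures $\rho_T$ converge weakly to a measure $\rho$.*

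*Proof:* See Appendix A. For invertible Jacobians this also follows from [17]. ∎

We write $\chi(p)=\int(\lambda+p)^+d\rho(\lambda)$.

### D. Main Result

**Theorem 1.** *Let $g$ be smooth and let $X$ be a stationary signal whose distribution is preserved by $g$. There is a measure $\gamma\le\rho$, carried by $\mathbb R\setminus\{0\}$, with the following properties.*

*(i) $h=\int\lambda^+d\gamma$.*

*(ii) $\bar L\le\int\lambda\,d\gamma$, with equality if $\bar J>-\infty$.*

*(iii) $\gamma(\mathbb R)\le\underline d\le\overline d\le\gamma(\mathbb R)+\rho(\{0\})$. In particular, $d$ exists if $\rho(\{0\})=0$.*

*(iv) If $\rho(\{0\})=0$, then for all real $r,p$ with $\min\{r,r+p\}>\log K$,*
$$\lim_{T\to\infty}\frac1T\bar H\big([X]_{\lfloor rT\rfloor}\,\big|\,[X^T]_{\lfloor(r+p)T\rfloor}\big)=\int\max\{\lambda,-p\}\,d\gamma(\lambda).\tag{2}$$

Equation (2) gives the loss per stage when the output is read with $p$ additional bits per stage, and it determines $\gamma$. The loss equals $h$ at $p=0$ and has slope $-d$ for very negative $p$. If $\bar J>-\infty$, it tends to $\bar L$ as $p\to\infty$.

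The term $\rho(\{0\})$ in (iii) cannot be removed, since the identity preserves every distribution.

*Remark (Manifolds).* The theorem also holds, with the intrinsic Jacobian, for finite-memory $C^{1+\alpha}$ systems whose samples lie in a compact smooth manifold. Embed the manifold in Euclidean space. Extend the Jacobian to the normal spaces, site by site, as $2^{\lambda_*}$ times a measurable isometry. The normal component of $x'_s-x_s$ is of second order, so (1) holds. The extension adds to $\rho$ an atom at $\lambda_*$. Our construction of $\gamma$ does not involve the Jacobian, so using two different nonzero values of $\lambda_*$ removes this atom from the bounds.

## III. Information in Resolution Profiles

### A. Definition and Elementary Properties

Fix $\beta=\alpha/4$. Let $\vartheta$ be uniform on $[0,1]^N$ and independent of the cascade. From now on, all information quantities are conditioned on $\vartheta$.

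**Definition 3 (Readings and Profiles).** The *reading* of stage $\tau$ at resolution $m\ge0$ consists, at each site $t$, of a quantized part and a Gaussian part,
$$[X^\tau_t+\vartheta]_{\lfloor(1-\beta)m\rfloor}\qquad\text{and}\qquad\big(sX^\tau_t+W^\tau_t(s)\big)_{0\le s\le4^m},$$
where the $W^\tau_t$ are independent standard Brownian motions. A *profile* $\mathbf m$ assigns to each stage a resolution $m(\tau)\ge0$, or $-\infty$ if the stage is not read. If finitely many stages are read, $\mathcal I(\mathbf m)$ is the limit of $|\Lambda|^{-1}$ times the mutual information between the cascade and the readings on $\Lambda$.

The Gaussian part amounts to observing $X^\tau$ in noise of variance $4^{-m}$. The coarser quantized part will allow us to linearize.

Write $\mathbf a\vee\mathbf b$ for the pointwise maximum. If $\mathbf a$ exceeds $\mathbf b$ at only finitely many stages, let $\mathcal I(\mathbf a|\mathbf b)$ be the limit of $\mathcal I(\mathbf a\vee\mathbf b)-\mathcal I(\mathbf b)$ when both profiles are cut off outside a growing interval.

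Given the cascade, quantized parts are deterministic and disjoint increments of Gaussian parts are independent. The mutual information is therefore submodular in the set of readings, and all these limits exist. Moreover, $\mathcal I(\mathbf a|\mathbf b)$ is nondecreasing in $\mathbf a$, nonincreasing in $\mathbf b$, and invariant under a common shift of stages. It obeys the chain rule
$$\mathcal I(\mathbf a\vee\mathbf a'|\mathbf b)=\mathcal I(\mathbf a|\mathbf b)+\mathcal I(\mathbf a'|\mathbf a\vee\mathbf b).$$
We call $\mathcal I(\mathbf a|\mathbf b)$ the *cost* of $\mathbf a$ given $\mathbf b$. We write $R(S,m)$ for the profile which reads the stages in $S$ at resolution $m$, and $Q(\tau,m)=R((-\infty,\tau],m)$.

**Lemma 1.** *Suppose some side information yields an estimate of $X^\tau_\Lambda$ with mean-squared error per coordinate at most $\sigma^24^{-m}+o(1)$. Then the quantized part of the reading at resolution $m$ costs at most $C(\sigma^{1/3}+\sigma^{2/3})2^{-\beta m/3}$. The Gaussian part costs at most $N\sigma^2$ if the side information does not involve its noise. In particular, for $\tau\ge1$,*
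$$\mathcal I(R(\tau,m)|R(0,m'))\le C(\sigma^{1/3}+\sigma^2),\qquad\sigma=K^\tau2^{m-m'}.\tag{3}$$

*Proof:* Put $\delta=(\sigma2^{-\beta m})^{2/3}$. Quantizing the estimate gives a wrong cell only if the coordinate lies within $\delta$ cell widths of a boundary, or the error exceeds $\delta$ cell widths. By the uniformity of $\vartheta$ and Chebyshev's inequality, the average probability of this is at most $3\delta+o(1)$. There are at most $2^{m+1}$ cells, so Fano's inequality and $H_2(x)\le2\sqrt x$ give the first bound. The second is the Gaussian maximum entropy bound.

For (3), take two conditionally independent copies of the cascade given the reading of stage $0$. At each stage their mean-squared distance is twice the minimum mean-squared error. By (1), it grows by a factor of at most $K^2$ per stage, up to boundary terms which vanish per site. ∎

A reading and a quantization $[X^\tau]_m$ of the same resolution each cost at most $C$ given the other. This follows from Lemma 1 and the fact that integer variables of bounded variance have bounded entropy. Likewise, by Lemma 1 and martingale convergence, either one at a fixed resolution costs $o(1)$ given the other at a resolution tending to infinity. Readings can therefore replace quantizations in Definition 2 and in (2). In particular,
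$$h_m:=\mathcal I(Q(1,m)|Q(0,m))=\lim_T\tfrac1T\mathcal I(R([1,T],m))$$
increases to $h$, which is finite by (3).

### B. Comparison with the Linearized Cascade

Let $\mathbf m$ read exactly the stages $0,\dots,T$. Define a block matrix $B$ by
$$(Bu)^\tau=u^{\tau+1}-2^{m(\tau+1)-m(\tau)}A^\tau u^\tau,\qquad0\le\tau<T,$$
and put $G=BB^{\mathsf T}$. The linear counterpart of $\mathcal I$, defined for all real values $m(\tau)$, is
$$\Gamma(\mathbf m)=\tfrac12\operatorname{tr}\log\sum_{\tau=0}^T4^{m(\tau)}A_\tau^{\mathsf T}A_\tau=Nm(0)+\tfrac12\operatorname{tr}\log G.\tag{4}$$
Let $\Gamma_T(p)$ be its value for $m(\tau)=p\tau$. Appendix A proves the second equality in (4), together with
$$\Gamma_T(p)-\Gamma_{T-1}(p)\downarrow\chi(p),\qquad\Gamma(\mathbf m)\ge Nm(0)+T\chi\Big(\frac{m(T)-m(0)}T\Big).\tag{5}$$
It also shows that a profile made of two linear pieces, with lengths $T_1,T_2$ and slopes $p_1,p_2$, satisfies
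$$\Gamma(\mathbf m)\le Nm(0)+\Gamma_{T_1}(p_1)+\Gamma_{T_2}(p_2).\tag{6}$$

**Proposition 2 (Cost of a Refinement).** *Let $\mathbf m\le\mathbf m'\le\mathbf m+c$. Let $D$ be the diagonal matrix with entries $2^{-\beta m(\tau)}$ in block $\tau$, $0\le\tau<T$. Then*
$$\mathcal I(\mathbf m'|\mathbf m)\le\Gamma(\mathbf m')-\Gamma(\mathbf m)+C4^ce(\mathbf m),\tag{7}$$
*where*
$$e(\mathbf m)=\operatorname{tr}D(G+D^2)^{-1}D+\sum_{\tau<T}4^{m(\tau+1)-(1+\beta)m(\tau)}+\sum_{\tau\le T}2^{-\beta m(\tau)/3}.$$
*For fixed $\mathbf m$, $e(\mathbf m+k)\to0$ as $k\to\infty$.*

*Proof:* See Appendix B. ∎

To compare very different resolutions, we need bounds which do not deteriorate with $T$.

**Proposition 3 (Linear Profiles).** *Let $\mathbf m\ge0$ be linear with slope $p$ on $[0,T]$.*

*(a) For each $\eta>0$ there is an $\ell=\ell(p,\eta)$, independent of $T$, such that adding $c$ to $\mathbf m$ on $[\ell,T-\ell]$ increases $\Gamma$ by at most $c4^c(\rho(\{-p\})+\eta)$.*

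*(b) If $p\ne0$, then $e(\mathbf m)\to0$ as $\min_{[0,T]}\mathbf m\to\infty$, uniformly in $T$.*

*(c) If $\mathbf m\equiv k$, then $e(\mathbf m)\le(T+1)\varepsilon(k)$, where $\varepsilon$ is nonincreasing and integrable on $[0,\infty)$.*

*Proof:* See Appendix C. ∎

## IV. Information Flow between Resolutions

### A. Convergence of the Flow

A *front* of height $m$ is a nonincreasing profile which equals $m$ for all very negative $\tau$ and $-\infty$ for all large $\tau$. Advancing a front $\mathbf a$ by one stage gives $\mathbf a^+(\tau)=\mathbf a(\tau-1)$.

A front lies between $Q(-c,m)$ and $Q(c,m)$ for some $c$. Hence $T$ advances cost between $(T-2c)h_m$ and $(T+2c)h_m$, and therefore
$$\mathcal I(\mathbf a^+|\mathbf a)=h_m.\tag{8}$$
If $\mathbf b$ is a second front of height at most $m$, we apply (8) to $\mathbf a\vee\mathbf b$ and obtain
$$\Phi(\mathbf a,\mathbf b):=\mathcal I(\mathbf b^+|\mathbf a\vee\mathbf b)=h_m-\mathcal I(\mathbf a^+|\mathbf a\vee\mathbf b^+).\tag{9}$$
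The first expression shows that $\Phi$ is nonincreasing in $\mathbf a$. The second shows that it is nondecreasing in $\mathbf b$. We abbreviate
$$\Phi(m,M,T)=\Phi\big(Q(0,m+M),Q(T,m)\big).$$
This is the innovation at resolution $m$ for an observer who, $T$ stages earlier, was given $M$ further bits. Intuitively it counts the information which travels faster than $M/T$.

These definitions can be repeated with the order of the stages reversed, and we mark the results by a star. The rules for $\mathcal I$ are symmetric under this reversal, and Proposition 3 covers slopes of both signs.

**Proposition 4 (Limiting Flow).** *There is a nonincreasing function $\kappa:(0,\infty)\to[0,h]$ such that, at each of its continuity points $q$,*
$$\Phi(m,M,T)\to\kappa(q)\qquad\text{whenever }m,T\to\infty\text{ and }M/T\to q.$$
*The same holds for $\Phi^*$ with a function $\kappa^*$.*

*Proof:* Let $0<q_1<q_2$. It suffices to show that every limit point of $\Phi$ with $M/T\to q_2$ is at most every limit point with $M/T\to q_1$. Choose $q\in(q_1,q_2)$ with $\rho(\{q\})=0$, and put
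$$\mathbf l_{k,j}=\bigvee_{i=k}^jQ(-i,qi).$$
This front is linear with slope $-q$ on $[-j,-k]$.

Fix $\eta>0$. By (7) and Proposition 3(a),(b), there are $\ell$ and $k_0$ such that, for all $k\ge k_0$ and all $j$, raising $\mathbf l_{k,j+\ell}$ by $q$ on $[-j,-k-\ell]$ costs at most $\eta$. Write $\mathbf c_k=\mathbf l_{k,k+\ell}$. For $j>k+\ell$ it follows that
$$\Phi(\mathbf c_j,\mathbf l_{k,j-1})=\mathcal I(\mathbf l^+_{k,j-1}|\mathbf l_{k,j+\ell})\le\mathcal I(\mathbf c_k^+|\mathbf l_{k,j+\ell})+\eta.\tag{10}$$
The last cost decreases to a limit $\theta_k$ as $j\to\infty$. Let $\theta=\inf_{k\ge k_0}\theta_k$.

Suppose $M/T\to q_2$. Fix any $k\ge k_0$ and put $j=\lfloor(m+M)/q\rfloor-\ell$. Then $Q(-j,m+M)\ge\mathbf c_j$. Since $q_2>q$ and $m\to\infty$, eventually $Q(T-j,m)\le\mathbf l_{k,j-1}$. By monotonicity, $\Phi(m,M,T)$ is at most the left side of (10). Hence $\limsup\Phi\le\theta_k+\eta$ for every $k\ge k_0$, and so $\limsup\Phi\le\theta+\eta$.

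Suppose $M/T\to q_1$. Put $k=\lfloor m/q\rfloor-\ell$. Then $Q(-k,m)\ge\mathbf c_k$. Since $q_1<q$, eventually $Q(-k-T,m+M)\le\mathbf l_{k,k+T}$. Therefore
$$\Phi(m,M,T)\ge\mathcal I(\mathbf c_k^+|\mathbf l_{k,k+T})\ge\theta.$$
As $\eta$ was arbitrary, the claim follows. For $\Phi^*$, choose $q$ with $\rho(\{-q\})=0$. ∎

**Definition 4 (Dimension Spectrum).** On $(0,\infty)$, the measure $\gamma$ is given by $\lambda\,d\gamma(\lambda)=-d\kappa(\lambda)$. On $(-\infty,0)$, it is the reflection of the measure obtained in the same way from $\kappa^*$.

The chain rule gives
$$\sum_{i=0}^{T-1}\Phi(m,M,i)=\mathcal I(Q(T,m)|Q(0,m+M)),\tag{11}$$
$$\sum_{i=0}^{T-1}\big(h_{m+M}-\Phi(m,M,i)\big)=\mathcal I\big(Q(T,m+M)\,\big|\,Q(0,m+M)\vee Q(T,m)\big).\tag{12}$$
If $m,M\to\infty$ and $T/M\to s$, dominated convergence yields
$$\frac1M\sum_{i=0}^{T-1}\Phi(m,M,i)\to\Psi(s):=\int_0^s\kappa(1/v)\,dv.\tag{13}$$

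### B. Entropy and Information Loss

**Proposition 5 (Extreme Speeds).** *We have $\kappa(0+)=\kappa^*(0+)=h$ and $\kappa(\infty)=0$. Moreover $\kappa^*(\infty)\ge\bar L$, with equality if $\bar J>-\infty$.*

*Proof:* The right side of (12) is at most the cost of raising $[1,T]$ from $m$ to $m+M$. We do this in unit steps. Adding one to an entire profile increases $\Gamma$ by $N$. By (7) and Proposition 3(c), the total cost is at most $NM+CT\sum_{i\ge0}\varepsilon(m+i)$. Thus $sh-\Psi(s)\le N$ for every $s$, which forces $\kappa(0+)=h$. The argument for $\kappa^*$ is the same.

Next put $M=qT$ with integer $q$. The cost (11) is at most that of successively reading the stages $i=1,\dots,T$ at resolutions $m+q(T-i)$. Hence
$$\kappa(\infty)\le\limsup_m\mathcal I(R(1,m)|R(0,m+q)),$$
which tends to zero as $q\to\infty$ by (3). In the reverse direction,
$$\kappa^*(\infty)\le\limsup_m\mathcal I(R(0,m)|R(1,m+q)).\tag{14}$$
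If $\bar J>-\infty$, Appendix D shows that the limit of the right side as $q\to\infty$ is at most $\bar L$.

Finally, $\Phi^*(m,M,T)$ is the cost of $R(0,m)$ given readings of stages $\tau\ge1$. Those readings are noisy functions of $X^1$, so $\kappa^*\ge\bar L$ by data processing. ∎

We conclude that $\int\lambda^+d\gamma=h$ and $\int\lambda\,d\gamma=\kappa^*(\infty)$. This proves parts (i) and (ii) of Theorem 1. By Fubini's theorem, the masses of $\gamma$ on the two half-lines are
$$\gamma^+=\int_0^\infty\big(h-\kappa(1/v)\big)dv,\qquad\gamma^-=\int_0^\infty\big(h-\kappa^*(1/v)\big)dv.\tag{15}$$

### C. Upper Bound on the Dimension Spectrum

**Proposition 6.** *$\gamma\le\rho$.*

*Proof:* Let $\mathbf a,\mathbf b,\mathbf c$ be fronts of decreasing heights. Advance $\mathbf a\vee\mathbf b\vee\mathbf c$ in the order $\mathbf b,\mathbf c,\mathbf a$. Equations (8) and (9) give
$$\mathcal I(\mathbf b^+|\mathbf a\vee\mathbf b\vee\mathbf c)\ge\Phi(\mathbf a,\mathbf b)-\Phi(\mathbf b^+,\mathbf c).\tag{16}$$
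Take rationals $s_1>s_2>0$ with mean $s_0$, and let $M$ be such that all $T_i=s_iM$ are integers. Put $\mathbf a=Q(0,k+2M)$ and $\mathbf c=Q(2T_0,k)$. Advance $\mathbf b$ from $Q(T_0,k+M)$ to $Q(T_1,k+M)$. We let $k\to\infty$ and then $M\to\infty$. By (16) and (13), the total cost is at least
$$M\big(\Psi(s_1)+\Psi(s_2)-2\Psi(s_0)\big)-o(M).$$

On $[0,2T_0]$, all these profiles lie below the polygon through $(0,k+2M)$, $(T_1,k+M)$, and $(2T_0,k)$. By (5), (6), and Proposition 2, the cost is at most
$$T_1\chi(-1/s_1)+T_2\chi(-1/s_2)-2T_0\chi(-1/s_0)+o(M).$$
The continuous function $s\chi(-1/s)-\Psi(s)$ is therefore convex. Its derivative, almost everywhere, is $\int_{\lambda>1/s}\lambda\,d(\rho-\gamma)$. Since this is nondecreasing in $s$, we have $\gamma\le\rho$ on $(0,\infty)$.

With the stages reversed the slopes change sign, and $s\chi(1/s)-\Psi^*(s)$ is convex. Its derivative is $\int_{\lambda>-1/s}\lambda\,d(\rho-\gamma)$, which gives $\gamma\le\rho$ on $(-\infty,0)$. ∎

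### D. Information Dimension

**Proposition 7.** *As $m\to\infty$, with $T=O(m)$,*
$$\mathcal I(R(0,m))\ge m\gamma(\mathbb R)-o(m),\tag{17}$$
$$\mathcal I(R([0,T],m))\le Th+m\big(\gamma(\mathbb R)+\rho(\{0\})\big)+o(m).\tag{18}$$

*Proof:* For (17), raise the window $[0,2S-1]$ from resolution $k$ to $k+M$, first its left half and then its right half. Further conditioning only reduces costs. The right half thus costs at least (12), with $k,S$ in place of $m,T$, and the left half at least the starred version of (12).

Let $\eta>0$. By (13) and (15), we can fix $M$ and $S$ so that the sum of these costs is at least $M(\gamma^++\gamma^--\eta)$ for all large $k$. Summing over $k$ in steps of $M$ gives
$$\mathcal I(R([0,2S-1],m))\ge m(\gamma(\mathbb R)-\eta)-O(1).$$
By (3), the window contains at most $2SC$ more information than its first stage. This proves (17).

For (18), fix $c,\eta>0$, let $\ell=\ell(0,\eta)$, and put $S=\ell\lceil m/c\rceil$. For a fixed resolution $n$, let
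$$\mathbf z=R([0,T],m),\qquad\mathbf b=R([-S,T+S],n).$$
Starting from $\mathbf b$, we repeatedly raise the resolution by $c$ and shorten the interval by $\ell$ at both ends. After at most $\lceil m/c\rceil$ steps the profile dominates $\mathbf z$. By (7) and Proposition 3(a),(c),
$$\mathcal I(\mathbf z\vee\mathbf b)\le(T+2S)(h+\delta_n)+4^c\big(\rho(\{0\})+\eta\big)m+o(m),$$
where $\delta_n=C4^c\sum_{i\ge0}\varepsilon(n+ic)\to0$.

In the other direction, add to $\mathbf z$ first the right part and then the left part of $\mathbf b$. By (11) and its starred version,
$$\mathcal I(\mathbf b|\mathbf z)\ge\sum_{i=0}^{S-1}\big(\Phi(n,m-n,i)+\Phi^*(n,m-n,i)\big).$$
Subtract the two bounds. Letting $m\to\infty$ and then $n\to\infty$, equations (13) and (15) give
$$\limsup_m\frac{\mathcal I(\mathbf z)-Th}m\le\gamma^++\gamma^-+4^c\big(\rho(\{0\})+\eta\big).$$
Finally let $c,\eta\to0$. ∎

The case $T=0$ is part (iii) of Theorem 1.

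### E. Information Loss of a Long Cascade

It remains to prove part (iv). Let $\rho(\{0\})=0$, $m=\lfloor rT\rfloor$, $m'=\lfloor(r+p)T\rfloor$, and $m_0=\min\{m,m'\}$.

We first show that the two ends nearly determine the stages between them:
$$\mathcal I\big(R([0,T],m_0)\,\big|\,R(\{0,T\},m_0)\big)=o(T).\tag{19}$$
Let $\ell=\ell(0,\eta)$. By (3), reading $[0,\ell]$ and $[T,T+\ell]$ at resolution $m_0$ costs $O(1)$. Reading all of $[0,T+\ell]$ at a fixed integer resolution $n$ costs $o(1)$, again by (3), because $\lim m_0/T>\log K$. We then raise the middle of this interval from $n$ to $m_0$ in unit steps. By (7) and Proposition 3, this costs at most $4\eta m_0+C(T+\ell+1)\sum_{k\ge n}\varepsilon(k)$. Since $n$ and $\eta$ are arbitrary, (19) follows.

Now let $p\le0$ and $\mathbf b=R([1,T],m')$. By the chain rule, the nonnegative difference
$$\mathcal I(\mathbf b|R(0,m))-\mathcal I(\mathbf b|Q(0,m))$$
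can only increase if $\mathbf b$ is replaced by $R([1,T],m)$. It then equals $\mathcal I(R([0,T],m))-\mathcal I(R(0,m))-Th_m$, which is $o(T)$ by Proposition 7. Together with (19), (11), and (13), this gives
$$\mathcal I(R(T,m')|R(0,m))=\mathcal I(\mathbf b|Q(0,m))+o(T)=T\int(\lambda+p)^+d\gamma+o(T).$$
For $p=0$, the last equality is just $h_m\to h$. To reverse the conditioning we add $\mathcal I(R(0,m))-\mathcal I(R(T,m'))=-pT\gamma(\mathbb R)+o(T)$, and obtain (2).

For $p>0$, the same argument with the stages reversed gives
$$\frac1T\mathcal I(R(0,m)|R(T,m'))\to\int_0^1\kappa^*(p/v)\,dv=h-\int_{\lambda<0}\min\{|\lambda|,p\}\,d\gamma.$$
This is again (2), and Theorem 1 is proved. ∎

## V. Implications for a System Theory

### A. Dimension and Entropy Production

The first consequence is a per-sample version of Ledrappier's bound by the Kaplan–Yorke dimension [20].

**Corollary 1.** *$\overline d\le\inf_{p>0}\chi(p)/p$.*

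*Proof:* Since $\int\lambda\,d\gamma\ge0$, we have $p\overline d\le\int(\lambda+p)\,d\gamma+p\rho(\{0\})\le\chi(p)$. ∎

Suppose a memoryless system preserves a density of finite differential entropy. Then [1, Prop. 7] says that its loss equals the mean log-determinant of its Jacobian. For general distributions, the difference $\bar L-\bar J$ is Ruelle's entropy production [12]. Theorem 1 relates it to missing dimension.

**Corollary 2.** *Let $\bar J>-\infty$ and $\rho(\{0\})=0$. Then $d=N$ if and only if $h=\int\lambda^+d\rho$ and $\bar L=\bar J$. Whenever the first of these two equalities holds,*
$$\bar L-\bar J=\int|\lambda|\,d(\rho-\gamma),$$
*so the entropy production is then positive exactly when $d<N$.*

*Proof:* The Fuglede–Kadison determinant is multiplicative [21], so $\int\lambda\,d\rho_T=\bar J$ for every $T$. Thus $\bar J\le\chi(p)-Np\le\Gamma_1(p)-Np$. Letting $p\to\infty$ shows that $\int\lambda\,d\rho=\bar J$. The claims now follow from Theorem 1, because $\rho-\gamma$ is a nonnegative measure of mass $N-d$. ∎

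### B. Examples

*Example 1 (Modulo Adder).* Let $g(x)_t=x_t+x_{t-1}\bmod1$, with an iid uniform input. By Szegő's theorem, $\rho$ is the distribution of $\log|1+e^{\jmath\omega}|$ for uniform $\omega$. Since $d=1$, we have $\gamma=\rho$. Hence $\bar L=0$, while $h\approx0.466$ bit.

Each stage has loss rate zero. Nevertheless, the loss (2) of the cascade is positive for every finite $p$, and it decays like $2^{-p}/(\pi\ln2)$. No fixed number of guard bits per stage makes this cascade lossless.

*Example 2 (Filtered Chaos).* Let $z_t$ lie on the unit circle, let $y_t\in\mathbb C$ with $|y_t|\le2$, and put
$$g(z,y)_t=\big(z_t^2,\ z_t+(f*y)_t\big).$$
Here $f$ is a real finite impulse response with $\|f\|_1<1/2$, whose frequency response $F$ has no zeros. Take the invariant distribution for which $z$ is iid uniform.

The cascade is a function of the sequence of all stages of $z$, so $h=1$. Since $|(f*y)_t|<1$, the output determines the sign of $z_t$ and then $y$, so $\bar L=0$. The Jacobian of $T$ stages is block diagonal up to a uniformly bounded factor with uniformly bounded inverse. Hence $\rho$ consists of a unit atom at $1$ and twice the distribution of $\log|F|$.

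Theorem 1 gives $\gamma(\{1\})=1$ and $\int_{\lambda<0}|\lambda|\,d\gamma=1$. The dimension rate of this signal therefore exists, and
$$1+\frac1{\log(1/\min|F|)}\le d\le1+\frac1{\log(1/\max|F|)}.$$

## VI. Open Issues and Outlook

Theorem 1 is a statement about averages. We have not proved a pointwise version, nor identified $\gamma$ with the dimensions of conditional measures on invariant manifolds.

It is also open when Corollary 1 is tight. The Kaplan–Yorke conjecture suggests that for typical attractors $\gamma$ agrees with $\rho$ above a threshold and vanishes below it. Finally, unbounded signals and discontinuous stages lie outside Definition 1.

## VII. Conclusion

For a smooth system with summable memory and a bounded stationary input whose distribution it preserves, we constructed a measure which records how much information travels between resolutions at each speed. This measure determines the Kolmogorov–Sinai entropy. It determines the information loss rate if the log-determinant of the Jacobian is finite, and the dimension rate if the Lyapunov distribution has no atom at zero.

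## Appendix A: Proof of Proposition 1 and of (4)–(6)

Write $B=[B_0,B_1]$, where $B_0$ is the first block column. The matrix $B_1$ is unit lower triangular. Thus $G\succeq B_1B_1^{\mathsf T}$ is bounded away from zero, uniformly in $\Lambda$, and
$$\det G=\det\big(I+(B_1^{-1}B_0)^{\mathsf T}B_1^{-1}B_0\big).$$
The blocks of $-B_1^{-1}B_0$ are $2^{m(\tau)-m(0)}A_\tau$, which proves (4).

Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. With stationarity it gives (6).

For a linear profile, $\Gamma_T-\Gamma_{T-1}$ is $\frac12\operatorname{tr}\log$ of the Schur complement of the last block of $G$. Schur complements decrease as further blocks are eliminated. By stationarity, these nonnegative differences decrease to a limit $\chi_0(p)$.

Let $\tilde\Gamma_T(p)=\frac12\operatorname{tr}\log(I+4^{pT}A_T^{\mathsf T}A_T)$, which is at most $\Gamma_T(p)$. The sum defining $\Gamma_{nT}(p)$ is at most a constant, independent of $n$, times its subsum over multiples of $T$. Applying (4) and Fischer's inequality with $T$ stages merged into one gives $\Gamma_{nT}\le n\tilde\Gamma_T+O(1)$. Hence
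$$T\chi_0(p)\le\tilde\Gamma_T(p)\le\Gamma_T(p).\tag{20}$$
Also, $\tilde\Gamma_T(p)/T$ differs from $\int(\lambda+p)^+d\rho_T$ by at most $N/(2T)$, so these integrals converge to $\chi_0(p)$. The functions $(\lambda+p)^+$ and the constants span a dense subspace of $C[-\infty,\log K]$. Thus $\rho_T$ converges, and $\chi_0=\chi$.

Keeping only the terms $\tau=0$ and $\tau=T$ in (4) and using (20) gives the inequality in (5). ∎

## Appendix B: Proof of Proposition 2

By Lemma 1 with $\sigma\le2^c$, the new quantized parts cost at most $C4^c\sum_\tau2^{-\beta m(\tau)/3}$. It remains to treat the new Gaussian increments.

Fix $\Lambda$. Let $Z$ consist of $\vartheta$ and the quantized parts of $\mathbf m$ on $\Lambda$. Let $\tilde X$ be a conditionally independent copy of the cascade given $Z$, independent of all noise. Conditioning additionally on $\tilde X$ does not change the cost. We evaluate all Jacobians at $\tilde X$, which has the same distribution as the cascade.

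Put $u^\tau=2^{m(\tau)}(X^\tau_\Lambda-\tilde X^\tau_\Lambda)$. The old readings provide $u+W$. The new increments have the sufficient statistic $Su+W'$. Here $W$ and $W'$ are independent standard Gaussian vectors, and $S$ is diagonal with $S^2=4^{m'(\tau)-m(\tau)}-1$ in block $\tau$.

The two cascades lie in the same quantizer cells on $\Lambda$. Since $(1+\alpha)(1-\beta)\ge1+2\beta$, inequality (1) gives
$$|(Bu)^\tau_t|\le2^{m(\tau+1)}\Big(C2^{-(1+2\beta)m(\tau)}+2\sum_{s\notin\Lambda}w_{s-t}\Big).$$
With $V=D^{-1}B$, it follows that
$$|\Lambda|^{-1}|Vu|^2\le C\sum_{\tau<T}4^{m(\tau+1)-(1+\beta)m(\tau)}+o(1).\tag{21}$$

Let $U=(I+V^{\mathsf T}V)^{-1}$, and estimate $u$ by $U(u+W)$. The error is $UW-UV^{\mathsf T}Vu$. Its two terms are uncorrelated given $\tilde X$. Moreover $U^2\preceq U$ and $\|UV^{\mathsf T}\|\le1$.

Let $P$ be the orthogonal projection onto $\ker B$. Since $B$ has full row rank, $U-P\succeq0$ and
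$$\operatorname{Tr}(U-P)=\operatorname{Tr}(I+VV^{\mathsf T})^{-1}=\operatorname{Tr}D(G+D^2)^{-1}D.$$
Given $\tilde X$, the second moment matrix of the error is therefore at most $P+\Sigma$, where $\Sigma\succeq0$. By (21), $\limsup_\Lambda|\Lambda|^{-1}\mathrm E\operatorname{Tr}\Sigma\le Ce(\mathbf m)$.

By the Gaussian maximum entropy bound, the new increments carry at most
$$\tfrac12\mathrm E\log\det\big(I+S(P+\Sigma)S\big)\le\tfrac12\mathrm E\log\det(I+SPS)+4^c\,\mathrm E\operatorname{Tr}\Sigma$$
bits. The kernel of $B$ is the range of the block column $Y=(2^{m(\tau)}A_\tau)_\tau$. Hence $P=Y(Y^{\mathsf T}Y)^{-1}Y^{\mathsf T}$, and
$$\tfrac12\operatorname{tr}\log(I+SPS)=\tfrac12\operatorname{tr}\log Y^{\mathsf T}(I+S^2)Y-\tfrac12\operatorname{tr}\log Y^{\mathsf T}Y=\Gamma(\mathbf m')-\Gamma(\mathbf m).\tag{22}$$
This proves (7). The last assertion holds because $G$ is bounded away from zero and does not change when a constant is added to $\mathbf m$. ∎

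## Appendix C: Proof of Proposition 3

For positive semidefinite matrices $P_i$ with positive definite sum, $\log\det\sum_i4^{v_i}P_i$ is convex in $(v_i)$. Indeed, by the Cauchy–Binet formula it is the logarithm of a sum of exponentials with nonnegative coefficients.

*(a)* We may assume $T\ge2\ell$. The function $\Gamma$ is convex in $\mathbf m$. With $P$ as in Appendix B, its partial derivatives are $\pi_\tau=\operatorname{tr}P_{\tau\tau}\ge0$, and they sum to $N$. By (22), adding $c$ on $[\ell,T-\ell]$ increases $\Gamma$ by at most $c4^c\sum_{\tau=\ell}^{T-\ell}\pi_\tau$.

Let $\delta>0$. Lower the profile by $\delta(\tau-T+\ell)^+$. Convexity, (6), and (5) give
$$\delta\ell\sum_{\tau>T-\ell}\pi_\tau\ge\Gamma_T(p)-\Gamma_{T-\ell}(p)-\Gamma_\ell(p-\delta)\ge\ell\chi(p)-\Gamma_\ell(p-\delta).$$
Lowering it instead by $\delta(\ell-\tau)^+$ gives
$$\delta\ell\sum_{\tau<\ell}\pi_\tau\ge N\delta\ell+\ell\chi(p)-\Gamma_\ell(p+\delta).$$
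Therefore
$$\sum_{\tau=\ell}^{T-\ell}\pi_\tau\le\frac{\Gamma_\ell(p+\delta)+\Gamma_\ell(p-\delta)-2\ell\chi(p)}{\delta\ell}.$$
The right side does not depend on $T$. It tends to $\rho(\{-p\})$ as $\ell\to\infty$ and then $\delta\to0$.

*(b)* The two sums in $e(\mathbf m)$ are geometric, so only the trace needs attention. For the given slope, and with $G$ having $T$ blocks, put
$$\phi_T(v)=\tfrac12\operatorname{tr}\log(G+4^{-v}I),\qquad\psi_T(v)=\phi_T(v)-\phi_{T-1}(v),\qquad\phi_0=0.$$
As in Appendix A, $\psi_T(v)$ comes from a Schur complement. It is nonincreasing in both $T$ and $v$. It tends to $\psi_T(\infty)$ as $v\to\infty$, and $\psi_T(\infty)\downarrow\chi(p)$. For $T\ge T_0$ we thus have $\psi_T(v)-\psi_T(\infty)\le\psi_{T_0}(v)-\chi(p)$. Consequently
$$\omega(v):=\sup_T\big(\psi_T(v)-\psi_T(\infty)\big)\to0\qquad(v\to\infty).$$

Let $b=\beta|p|$. The trace in $e(\mathbf m)$ is the derivative at $y=0$ of the convex function $\frac12\operatorname{tr}\log(G+4^yD^2)$. Hence
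$$b\operatorname{tr}D(G+D^2)^{-1}D\le\tfrac12\operatorname{tr}\log(G+4^bD^2)-\tfrac12\operatorname{tr}\log(G+D^2).$$
Multiplying $D^2$ by $4^b$ shifts its entries by one stage. By stationarity, the first term on the right is the same expression as the second, with the interval of stages moved by one step towards lower resolution.

The two intervals share $T-1$ blocks. Subtracting the contribution of these blocks leaves two Schur complements, each of which is monotone in $D$. The first contributes at most $\psi_T(\beta\min\mathbf m-b)$, and the second at least $\psi_T(\infty)$. The trace is therefore at most $\omega(\beta\min\mathbf m-b)/b$.

*(c)* Let $\zeta_T(v)=-\phi_T'(v)=4^{-v}\operatorname{tr}(G+4^{-v}I)^{-1}$. The inverse of a principal submatrix of a positive definite matrix is dominated by the corresponding submatrix of the inverse. Thus $\zeta_T$ is superadditive in $T$, and $\zeta_T\le T\zeta$ with $\zeta=\lim\zeta_T/T$.

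The function $\zeta$ is nonincreasing. Since $\phi_T(\infty)\ge0$, Fatou's lemma and Fischer's inequality give
$$\int_0^\infty\zeta(v)\,dv\le\liminf_T\frac{\phi_T(0)-\phi_T(\infty)}T\le\phi_1(0)<\infty.$$
We can take $\varepsilon(k)=\zeta(\beta k)+2\cdot2^{-\beta k/3}$. ∎

## Appendix D: Completion of the Proof of Proposition 5

Let $j(v)=\frac12\operatorname{tr}\log(A_1^{\mathsf T}A_1+4^{-v}I)$. This function decreases to $\bar J$, which we assume to be finite. It suffices to consider integer $m$ in (14). Fix an integer $n$, and for $n\le k<m$ put $v_k=\min\{\beta k/2,\ m+q-k\}$.

Apply (7) to the profile with values $k$ and $k+v_k$ at stages $0$ and $1$. For a single step we have $G\succeq I$, so
$$\mathcal I\big(R(0,k+1)\,\big|\,R(0,k)\vee R(1,m+q)\big)\le j(v_k-1)-j(v_k)+C2^{-\beta k/3}.$$
The terms with $v_k=m+q-k$ telescope. For the other terms, each point belongs to at most $1+2/\beta$ of the intervals $[v_k-1,v_k]$. Summing over $k$ gives
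$$\mathcal I(R(0,m)|R(1,m+q))\le\mathcal I(R(0,n)|R(1,m+q))+\big(j(q)-\bar J\big)+C\big(j(\beta n/2-1)-\bar J+2^{-\beta n/3}\big).$$

As $m\to\infty$, the upper limit of the first term on the right is at most $\bar L$. This follows from the comparison of readings and quantizations after Lemma 1, since $\bar H([X]_{n'}|[X^1]_{m'})\downarrow\bar H([X]_{n'}|X^1)\le\bar L$ for every $n'$. The other terms vanish as $n,q\to\infty$. ∎
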